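\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\vv}{\varepsilon}
\newcommand{\LL}{\Lambda}
\newcommand{\opt}{\mathrm{opt}}

\title{\bf Lower Bounds for Stabilizing Regime-Switching Diffusions by the Averaging Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
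Hu, Bao and Yuan stabilize a linear diffusion with $N$ regimes by finding a feedback gain and a quadratic function whose growth rates in the regimes have a negative stationary mean. Say that such a design has margin $\vv$ if the rates lie in $[-1,1]$ and their mean is at most $-\vv$. We prove three limits on this method, with the state dimension unrestricted. (i) The largest possible number of connected components of the set of certified gains that contain a design of margin $\vv$ is exactly a packing number, of order $\vv^{-(N-1)}$. (ii) For each fixed $\vv\in(0,1)$, with $N$ part of the input, it is NP-hard to distinguish plants having a design of margin $\vv$ from plants that diverge exponentially under every nonanticipating control, from all initial states outside a hyperplane. Hence every sufficient condition for stabilizability that includes theirs is NP-hard to check. (iii) A grid of $(6/\vv)^{N-1}$ systems of linear matrix inequalities makes this distinction, while under the strong exponential time hypothesis no algorithm makes it in time $f(N)\vv^{-(1-\delta)N}$ times a fixed polynomial in the input size, for any $\delta>0$. The examples for (i) use multiplicative noise. Those for (ii) and (iii) have no Brownian noise and a reversible chain.
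\end{abstract}

\section{Introduction}

A linear diffusion whose coefficients are switched by a Markov chain may converge to zero almost surely while its second moment explodes. Stabilizing its sample paths is therefore a different task from stabilizing it in mean square. For Markov jump linear systems, mean square stabilizability is characterized by coupled Riccati equations or by linear matrix inequalities (LMIs); see \cite{CFT,FL}. For almost sure stabilization there are sufficient conditions based on controllability \cite{CM,FL} and on bounds for the transition matrix \cite{TPBC}. Hu, Bao and Yuan \cite[Theorem 6.1]{HBY} derived an especially simple one from their averaging condition. It asks for a gain and a quadratic function that grows at rate less than $\alpha_i$ in regime $i$, where the $\alpha_i$ have a negative stationary mean. This is an LMI once the rates are fixed. But the rates are unknowns too, and they multiply the Lyapunov matrix. A natural remedy, used for a related condition in \cite{CH}, is to search over them.

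\smallskip
We ask whether this search can be avoided. One could look for a change of variables that makes the design convex. One could also look for a different criterion that covers at least the same plants and is easy to check. Hardness of the bilinear inequalities alone would not exclude the second possibility.

Known lower bounds do not settle these questions. Feasibility of general bilinear matrix inequalities is NP-hard \cite{TO}. So is stabilization by a gain with prescribed bounds \cite{BT} and, as was shown recently, by static output feedback \cite{ACNT,Lo}. Decentralized gains can form exponentially many connected components \cite{FeL}, and topological obstructions to LMI reformulations are studied in \cite{Conv}. For systems without control, it is NP-hard to approximate the Lyapunov exponent of a random matrix product \cite{TB} and to decide stability under arbitrary continuous-time switching \cite{GO}. In our problem the controller sees both the state and the regime, and the gain is unconstrained. Moreover, the stabilizable instances must satisfy the criterion of \cite{HBY}, and the others must defeat every controller. We know of no earlier lower bound of this kind for almost sure stabilization.

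\smallskip
Section \ref{sec2} defines the margin $\vv$ of a design. In Section \ref{sec3} we find the exact worst-case number of components of the set of certified gains that contain a design of margin $\vv$ (Theorem \ref{T1}). With multiplicative noise, this excludes a convex parametrization even for two regimes (Example \ref{Ex}). In Section \ref{sec4} we show that, when the number of regimes may grow, it is NP-hard to separate plants with margin $\vv$ from plants that cannot be stabilized at all (Theorem \ref{T2}). This holds for every $\vv<1$, whereas at $\vv=1$ the criterion is a single system of LMIs. Section \ref{sec5} shows that, under the strong exponential time hypothesis, the exponent of the search over rates is optimal to first order in the number of regimes (Theorem \ref{T3}). The state dimension is unbounded in all three results. The appendix proves an estimate used in Section \ref{sec4}.

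\section{Problem Setup}\label{sec2}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Symmetric matrices are ordered as quadratic forms. The vector $\alpha\vee\alpha'$ is the coordinatewise maximum, and $\mathbf 1=(1,\dots,1)$. The letter $c$ denotes a positive absolute constant that may change from line to line.

Fix a filtration $\{\F_t\}$ satisfying the usual conditions. Let $\LL_t$ be an $\{\F_t\}$-Markov chain on $\mathbb S=\{1,\dots,N\}$, $N\ge2$, with irreducible generator $Q=(q_{ij})$ and stationary law $\mu$. Put $\mu(\alpha)=\sum_i\mu_i\alpha_i$. Let $W$ be an $m$-dimensional $\{\F_t\}$-Brownian motion independent of $\LL$. A \emph{plant} consists of $Q$ and the coefficients of the equation
\begin{equation}\label{plant}
\dd X_t=(A_{\LL_t}X_t+B_{\LL_t}u_t)\,\dd t+\sum_{j=1}^mC^{(j)}_{\LL_t}X_t\,\dd W^{(j)}_t,\qquad X_0=x_0\in\R^n .
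\end{equation}
It is \emph{noise-free} if all $C_i^{(j)}$ vanish. A control $u$ is \emph{admissible} if it is progressively measurable with locally integrable paths. This includes nonlinear, dynamic and randomized feedback.

For a gain $K=(K_i)_{i\in\mathbb S}$, acting by $u_t=K_{\LL_t}X_t$, set
\[
\mathscr L_i^K(P)=P(A_i+B_iK_i)+(A_i+B_iK_i)^TP+\sum_j(C_i^{(j)})^TPC_i^{(j)}.
\]
The criterion of \cite[Theorem 6.1]{HBY} asks for $K$ and $\alpha\in\R^N$ such that
\begin{enumerate}
\item[({\bf H1})] for some $P>0$, we have $\mathscr L_i^K(P)<\alpha_iP$ for all $i\in\mathbb S$;
\item[({\bf H2})] $\mu(\alpha)<0$.
\end{enumerate}
Under ({\bf H1}), the process $X_t^TPX_t\exp(-\int_0^t\alpha_{\LL_s}\dd s)$ is a nonnegative supermartingale. Hence $\limsup_t t^{-1}\log|X_t|^2\le\mu(\alpha)$ a.s., and ({\bf H2}) gives $X_t\to0$ a.s. With $\Gamma=P^{-1}$ and $Y_i=K_i\Gamma$, a Schur complement puts ({\bf H1}) in the form used in \cite{HBY}:
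\begin{equation}\label{LMI}
\begin{pmatrix}A_i\Gamma+B_iY_i+(A_i\Gamma+B_iY_i)^T-\alpha_i\Gamma&\Xi_i^T\\ \Xi_i&-\mathrm{diag}(\Gamma,\dots,\Gamma)\end{pmatrix}<0,\qquad i\in\mathbb S,
\end{equation}
where $\Xi_i$ stacks the matrices $C_i^{(j)}\Gamma$. For fixed $\alpha$ this is an LMI in $(\Gamma,Y)$. A solution remains a solution if the rates are increased, or decreased slightly.

\begin{defn}
Let $\K$ be the set of \emph{certified} gains, those satisfying ({\bf H1}) and ({\bf H2}) for some $\alpha$. For $\vv\in(0,1]$, let $\K_\vv$ be the set of gains satisfying ({\bf H1}) for some $\alpha\in[-1,1]^N$ with $\mu(\alpha)\le-\vv$. The plant has \emph{margin $\vv$} if $\K_\vv\ne\emptyset$. It is \emph{$\vv$-divergent} if there is a hyperplane such that, for every $x_0$ outside it, every initial regime and every admissible control,
\[
\liminf_{t\to\infty}\frac1t\log|X_t|^2\ge\vv\qquad\text{a.s.}
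\]
\end{defn}

Any plant satisfying the criterion has a positive margin after a change of time unit. The normalization bounds the rates $\alpha_i$. It does not bound the matrices $A_i$.

\smallskip
Our constructions share one device. Partition $\{1,\dots,J\}$ into nonempty \emph{blocks}. A \emph{transversal} is a set containing exactly one index from each block. The state will be
\[
x=(y,v,a),\qquad y\in\R,\quad v\in\R^J,\quad a=(a_{j,s})_{1\le j\le J,\,1\le s\le k},
\]
and the control will act only on $v$. For $j$ in a block $\mathcal B$, define the linear form
\[
\ell_j=v_j+\frac1{|\mathcal B|}\Big(y-\sum_{h\in\mathcal B}v_h\Big).
\]
Since $\sum_{j\in\mathcal B}\ell_j=y$ for every $v$,
\begin{equation}\label{select}
\text{each state has a transversal $S$ with } |\ell_j|\ge|y|/J\text{ for all }j\in S.
\end{equation}
Conversely, if $w$ is the indicator vector of a transversal and $d=v-yw$, then
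\begin{equation}\label{honest}
|\ell_j-yw_j|\le|d|_1\qquad\text{for all }j.
\end{equation}
Thus the controller must choose an index in each block, and it can make any such choice.

\section{Components of the Set of Certified Gains}\label{sec3}

Let $\mathcal M(\mu,\vv)$ be the largest number of points in the slice
\[
\Pi_\vv=\{\alpha\in[-1,1]^N:\mu(\alpha)=-\vv\}
\]
whose pairwise distances $\sum_i\mu_i|\alpha_i-\alpha_i'|$ all exceed $2\vv$.

\begin{thm}\label{T1}
Fix $Q$ and $\vv\in(0,1)$. Consider all plants \eqref{plant} with generator $Q$, with any number of states, inputs and Brownian motions. The largest number of connected components of $\K$ that meet $\K_\vv$ is exactly $\mathcal M(\mu,\vv)$.
\end{thm}

\begin{rem}
The slice is bounded, and for $\vv\le1/2$ it contains an $(N-1)$-dimensional Euclidean ball of radius $1/2$. Comparing volumes shows that $\mathcal M(\mu,\vv)$ is of order $\vv^{-(N-1)}$ as $\vv\to0$, with constants depending on $\mu$.
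\end{rem}

The proof contrasts two facts. For a fixed gain the possible rates form a convex set. When the gain is free, they can approximate an arbitrary finite union of orthants.

\begin{lem}\label{convex}
For each $K$, the set of $\alpha$ satisfying {\rm({\bf H1})} is convex.
\end{lem}

\begin{proof}
The set is open, so it is enough to treat midpoints. We use Ando's argument for the matrix geometric mean \cite{An}. For $P,P'>0$ there is a greatest symmetric matrix $G$ with $\left(\begin{smallmatrix}P&G\\G&P'\end{smallmatrix}\right)\ge0$, and $G>0$.

Suppose that $\mathscr L_i^K(P)\le(\alpha_i-\delta)P$ and $\mathscr L_i^K(P')\le(\alpha'_i-\delta)P'$ for all $i$, where $\delta>0$. Let $\Psi_t$ be the fundamental matrix of the closed loop in the fixed regime $i$. Then $\Phi_t(P):=\E[\Psi_t^TP\Psi_t]$ is the semigroup generated by $\mathscr L_i^K$. It preserves order, so $\Phi_t(P)\le\e^{(\alpha_i-\delta)t}P$, and similarly for $P'$. Applying $\Phi_t$ to each block gives
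\[
\begin{pmatrix}\e^{(\alpha_i-\delta)t}P&\Phi_t(G)\\ \Phi_t(G)&\e^{(\alpha'_i-\delta)t}P'\end{pmatrix}\ge0 .
\]
After rescaling the blocks, maximality of $G$ yields $\Phi_t(G)\le\e^{((\alpha_i+\alpha_i')/2-\delta)t}G$. Differentiating at $t=0$ gives $\mathscr L_i^K(G)<\frac12(\alpha_i+\alpha_i')G$.
\end{proof}

\begin{lem}\label{orthants}
Let $\alpha^1,\dots,\alpha^J\in[-1,1]^N$ and $\eta\in(0,1)$. There are coefficients in \eqref{plant} such that:
\begin{enumerate}
\item[\rm(i)] each $\alpha^j$ satisfies {\rm({\bf H1})} with some gain;
\item[\rm(ii)] if $\alpha$ satisfies {\rm({\bf H1})} with some gain, there is a $j$ with $\alpha_i\ge\alpha^j_i-2\eta$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Use a single block, and choose $k$ with $(16J^2)^{-1/(k+1)}\ge1-\eta/4$. Put
\[
\rho_{ij}=(\alpha_i^j+3-\eta)^{1/2}\in[1,2],\qquad A_i=-\tfrac32I,\qquad B_iu=(0,u,0).
\]
Take $m=J$. The vector $C_i^{(j)}x$ has $y$-coordinate $a_{j,k}$, $a_{j,1}$-coordinate $\ell_j$, and $a_{j,s}$-coordinate $\rho_{ij}a_{j,s-1}$ for $2\le s\le k$. Its other coordinates are zero.

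(i) Fix an index $h$. Let $w$ be the indicator of $\{h\}$, let $d=v-yw$, and set
\[
V_0(x)=y^2+\sum_sa_{h,s}^2+\sum_{j\ne h}\sum_s4^{k-s}a_{j,s}^2 .
\]
On the subspace $\{d=0\}$ we have $\ell_j=yw_j$ by \eqref{honest}, so
\[
V_0(C_i^{(h)}x)=y^2+a_{h,k}^2+\rho_{ih}^2\sum_{s<k}a_{h,s}^2,\qquad
V_0(C_i^{(j)}x)\le\sum_s4^{k-s}a_{j,s}^2\quad(j\ne h).
\]
Therefore $\sum_jV_0(C_i^{(j)}x)\le\rho_{ih}^2V_0(x)$ there. For small $\delta>0$, the positive definite form $V(x)=x^TPx:=V_0(x)+\delta|d|^2$ consequently satisfies
\[
\sum_jV(C_i^{(j)}x)-(\alpha_i^h+3)V(x)<0\qquad\text{if }d=0,\ x\ne0,\ i\in\mathbb S.
\]
With the feedback $u=-\kappa d$, the form $x^T(\mathscr L_i^K(P)-\alpha_i^hP)x$ equals the left side minus $2\kappa\delta|d|^2$. By compactness of the unit sphere, it is negative definite for large $\kappa$.

(ii) Let $P$ be as in ({\bf H1}), and write $\|x\|_P^2=x^TPx$. Let $H$ be the $P$-orthogonal complement of the $v$-directions, and let $\pi$ be the $P$-orthogonal projection onto $H$. Then $\pi$ changes only $v$. For $x\in H$ we have $x^TPB_i=0$, so ({\bf H1}) gives
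\[
\|\pi C_i^{(j)}x\|_P^2\le(\alpha_i+3)\|x\|_P^2 .
\]
Let $x_*$ minimize $\|x\|_P$ subject to $y=1$. Then $x_*\in H$, and $\|x\|_P\ge|y|\,\|x_*\|_P$ for every $x$. By \eqref{select}, there is a $j$ with $|\ell_j(x_*)|\ge1/J$. For every $i$, the vector $(\pi C_i^{(j)})^{k+1}x_*$ has $y$-coordinate $\rho_{ij}^{k-1}\ell_j(x_*)$. Hence
\[
(\alpha_i+3)^{k+1}\ge\rho_{ij}^{2k-2}/J^2\ge\rho_{ij}^{2k+2}/(16J^2).
\]
By the choice of $k$, this gives $\alpha_i+3\ge\rho_{ij}^2-\eta$, which is the assertion.
\end{proof}

\noindent{\it Proof of Theorem \ref{T1}.}
For $\alpha,\alpha'\in\Pi_\vv$,
\begin{equation}\label{max}
\mu(\alpha\vee\alpha')=-\vv+\frac12\sum_i\mu_i|\alpha_i-\alpha_i'|.
\end{equation}
Take $K,K'\in\K_\vv$. By increasing their rates, we may assume that these rates $\alpha,\alpha'$ lie in $\Pi_\vv$. Suppose that their distance is at most $2\vv$. For small $\delta>0$, both corresponding pairs $(\Gamma,Y)$ solve \eqref{LMI} with the rates $(\alpha\vee\alpha')-\delta\mathbf 1$, whose mean is negative by \eqref{max}. The segment between the two pairs gives a path from $K$ to $K'$ in $\K$. So at most $\mathcal M(\mu,\vv)$ components meet $\K_\vv$.

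Conversely, choose $J=\mathcal M(\mu,\vv)$ points $\alpha^j\in\Pi_\vv$ at pairwise distances greater than $2\vv$. By \eqref{max}, there is an $\eta\in(0,1)$ with $\mu(\alpha^j\vee\alpha^h)\ge3\eta$ for all $j\ne h$. The open sets
\[
U_j=\{\alpha:\ \mu(\alpha)<0,\ \alpha_i>\alpha_i^j-3\eta\text{ for all }i\}
\]
are then disjoint. Take the plant of Lemma \ref{orthants}. For $K\in\K$, the rates satisfying ({\bf H1}) and ({\bf H2}) lie in $\bigcup_jU_j$. They form a convex set by Lemma \ref{convex}, so they lie in a single set $U_{j(K)}$. Since ({\bf H1}) is strict, the same rates work for all gains near $K$. Thus $j(K)$ is locally constant on $\K$. By Lemma \ref{orthants}(i), it takes all $J$ values on $\K_\vv$.\hfill$\square$

\smallskip
A continuous image of a convex set is connected, which gives the following consequence.

\begin{cor}\label{C1}
For each $Q$ and $\vv\in(0,1)$ there is a plant with the following property. Any family of convex sets, of any dimensions, that are mapped continuously into $\K$ and whose images cover $\K_\vv$ has at least $\mathcal M(\mu,\vv)$ members.
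\end{cor}

\begin{exa}\label{Ex}
Take the chain of \cite[Example 6.3]{HBY}, for which $\mu=(\frac12,\frac12)$. The slice consists of the points $(-\vv+t,-\vv-t)$ with $|t|\le1-\vv$, and the distance is $|t-t'|$. Hence $\mathcal M(\mu,\vv)=\lceil1/\vv\rceil-1$. For instance, designs of margin $1/100$ can occupy $99$ components of $\K$, and never $100$.
\end{exa}

\section{Hardness of Every Stronger Criterion}\label{sec4}

Plants are now given by rational matrices. We say that it is NP-hard to distinguish two classes if a polynomial-time map sends satisfiable Boolean formulas into the first class and unsatisfiable ones into the second.

\begin{thm}\label{T2}
For every fixed $\vv\in(0,1)$, with $n$ and $N$ part of the input, it is NP-hard to distinguish plants with margin $\vv$ from $\vv$-divergent plants. This remains true for noise-free plants with reversible $Q$ in which all numerators and denominators are bounded by a polynomial in $n+N$.
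\end{thm}

\begin{rem}
Margin $1$ forces $\alpha=-\mathbf 1$, so at $\vv=1$ the criterion is the single system of LMIs \eqref{LMI}.
\end{rem}

We build a plant whose best almost sure growth rate is nearly attained by a design satisfying ({\bf H1}). Let $p=N-1$, let $R\ge4$ be an integer, and fix a partition of $\{1,\dots,J\}$ into blocks. For each $i\le p$, let $r_{i1},\dots,r_{iJ}$ be distinct integers in $\{1,\dots,R\}$. In particular $J\le R$. Put
\[
k=R^3,\qquad\theta=k^{-2},\qquad D=k^3,\qquad\Sigma(a)=\sum_{j,s}a_{j,s}.
\]
The only transitions of the chain have rates $q_{Ni}=1/p$ and $q_{iN}=1/R$ for $i\le p$. The chain is reversible, with $\mu_N=1/(R+1)$ and $\mu_i=R/(p(R+1))$ for $i\le p$. In a regime $i\le p$, called a \emph{test}, there is no control and
\begin{equation}\label{test}
\dot y=0,\qquad\dot v=0,\qquad\dot a_{j,1}=\theta r_{ij}\ell_j,\qquad\dot a_{j,s}=r_{ij}a_{j,s-1}\quad(2\le s\le k).
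\end{equation}
In regime $N$,
\begin{equation}\label{rest}
\dot y=D\theta\,\Sigma(a),\qquad\dot v=u,\qquad\dot a=-Da .
\end{equation}
The linear form $z=y+\theta\Sigma(a)$ is constant in regime $N$, whatever the control. Finally, let
\[
r_*=\min_S\frac1p\sum_{i=1}^p\max_{j\in S}r_{ij},
\]
where $S$ ranges over transversals.

The idea is that the long Jordan chain $(a_{j,s})_s$ amplifies $\ell_j$ like $\e^{r_{ij}t}$ throughout a typical test, although its eigenvalues are zero. An unused chain can therefore be made harmless by reweighting its coordinates. A chain that is used forces growth, and the controller must choose its chains before it learns which test comes next.

\begin{lem}\label{upper}
For each transversal $S$, the plant \eqref{test}--\eqref{rest} satisfies {\rm({\bf H1})} with some gain and the rates $\alpha_i=2\max_{j\in S}r_{ij}+3$ for $i\le p$ and $\alpha_N=3$.
\end{lem}

\begin{proof}
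Let $w$ be the indicator of $S$ and $d=v-yw$. In regime $N$ use $u=D\theta\Sigma(a)w$. Then $d$ is constant in every regime. Make the invertible linear change of variables $\hat x=(z,R^kd,\hat a)$, where
\[
\hat a_{j,s}=a_{j,s}\quad(j\in S),\qquad\hat a_{j,s}=R^{k-s}a_{j,s}\quad(j\notin S),
\]
and set $x^TPx=|\hat x|^2$. This function does not increase in regime $N$.

Consider a test $i$. By \eqref{honest}, $|\ell_j|\le|y|+|d|_1\le|\hat x|_1$ for all $j$, and $R^{k-1}|\ell_j|\le|\hat x|_1$ for $j\notin S$. Thus the derivatives of $z$ and of each $\hat a_{j,1}$ are at most $2\theta R|\hat x|_1$ in absolute value. Since $n=1+J+Jk\le2Rk$, these coordinates contribute to $\frac12\frac{\dd}{\dd t}|\hat x|^2$ at most
\[
2\theta R|\hat x|_1^2\le2\theta Rn|\hat x|^2\le(4/R)|\hat x|^2\le|\hat x|^2 .
\]
For $s\ge2$, the derivative of $\hat a_{j,s}$ is $r_{ij}\hat a_{j,s-1}$ if $j\in S$, and $(r_{ij}/R)\hat a_{j,s-1}$ otherwise. These coordinates contribute at most $\max_{j\in S}r_{ij}\,|\hat x|^2$. Hence $\frac{\dd}{\dd t}|\hat x|^2\le(\alpha_i-1)|\hat x|^2$.
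\end{proof}

For the matching lower bound we need to control what earlier tests have left in $a$. For a state with $z\ne0$, measure this by
\[
Z(x)=\log^+\big(\e^k|a|_1/|z|\big).
\]
The next lemma is proved in Appendix \ref{app}. Its bounds are uniform in the state, and in particular in $v$.

\begin{lem}\label{onetest}
Fix $x$ with $z\ne0$. Let $I$ be uniform on $\{1,\dots,p\}$, and let $T$ be an independent exponential variable with mean $R$. Let $x(t)$ solve \eqref{test} in regime $I$, starting from $x$. Then $z(T)\ne0$ a.s. Moreover, with $\chi=\min\{\log|z(T)/z|,\,RT\}$:
\begin{enumerate}
\item[\rm(a)] $\|\chi\|_2\le4k$;
\item[\rm(b)] if $Z(x)\le1$, then $\E\chi\ge R(r_*-c)$;
\item[\rm(c)] the variable $\xi=(Z(x(T))-Z(x))^+$ satisfies $\|\xi\|_2\le ck$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lower}
For the plant \eqref{test}--\eqref{rest}, every initial state with $z\neq0$, every initial regime and every admissible control,
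\[
\liminf_{t\to\infty}\frac1t\log|X_t|\ge r_*-c\qquad\text{a.s.}
\]
\end{lem}

\begin{proof}
Let $\tau_\nu$ be the time of the $\nu$th jump out of regime $N$. Let $I_\nu$ be the test entered then, $T_\nu$ its duration, and $\sigma_\nu$ the duration of the following stay in regime $N$. Put $\G_\nu=\F_{\tau_\nu-}$. Since $X$ is continuous and adapted, $X_{\tau_\nu}$ is $\G_\nu$-measurable. All jumps out of $N$ have the same intensity. Together with the strong Markov property, this shows that, given $\G_\nu$, the variables $I_\nu,T_\nu,\sigma_\nu$ are independent, $I_\nu$ is uniform, and $T_\nu,\sigma_\nu$ are exponential with means $R$ and $1$.

Write $z_\nu,Z_\nu$ for the values of $z,Z$ at time $\tau_\nu$, and $\chi_\nu,\xi_\nu$ for the variables of Lemma \ref{onetest} in the $\nu$th test. Almost surely all $z_\nu$ are nonzero. We shall use the strong law for martingale differences twice: if $\zeta_\nu$ is $\G_{\nu+1}$-measurable and $\sup_\nu\|\zeta_\nu\|_2<\infty$, then
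\begin{equation}\label{slln}
\frac1M\sum_{\nu\le M}\big(\zeta_\nu-\E[\zeta_\nu\mid\G_\nu]\big)\to0\qquad\text{a.s.}
\end{equation}

First we show that $Z_\nu>1$ is rare. A stay in regime $N$ preserves $z$ and multiplies $a$ by $\e^{-D\sigma_\nu}$. Therefore
\[
Z_{\nu+1}\le(Z_\nu+\xi_\nu-D\sigma_\nu)^+\le Z_\nu-\min\{Z_\nu,1\}+\zeta_\nu,
\qquad\zeta_\nu:=(1+\xi_\nu-D\sigma_\nu)^+ .
\]
For $b\ge0$ we have $\E(b-D\sigma_\nu)^+\le b^2/(2D)$. So Lemma \ref{onetest}(c) gives $\E[\zeta_\nu\mid\G_\nu]\le ck^2/D=c/k$ and $\|\zeta_\nu\|_2\le ck$. Summing the recursion and applying \eqref{slln}, we obtain
\begin{equation}\label{rare}
\limsup_{M\to\infty}\frac1M\#\{\nu\le M:Z_\nu>1\}\le\frac ck\qquad\text{a.s.}
\end{equation}

Next, since $Rr_*\le k$, parts (a) and (b) of Lemma \ref{onetest} give
\[
\E[\chi_\nu\mid\G_\nu]\ge R(r_*-c)-5k\,\mathbf 1_{\{Z_\nu>1\}} .
\]
Also $\log|z_{\nu+1}/z_\nu|\ge\chi_\nu$. By \eqref{slln} for $\chi_\nu$ and by \eqref{rare},
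\[
\liminf_{\nu\to\infty}\frac1\nu\log|z_\nu|\ge R(r_*-c)\qquad\text{a.s.}
\]
During the $\nu$th test, $|X_t|\ge\exp(-T_\nu\max_i\|A_i\|)\,|X_{\tau_\nu}|$. During the following stay in regime $N$, the form $z$ equals $z_{\nu+1}$. Now $|z|\le\sqrt n\,|x|$, $T_\nu/\nu\to0$ and $\tau_\nu/\nu\to R+1$ a.s. The lower limit in the statement is therefore at least $\frac R{R+1}(r_*-c)\ge r_*-c-1$.
\end{proof}

\begin{rem}
The proof uses only that $v$ is continuous, adapted and constant during tests. The bound therefore persists if a second control enters the diffusion term through the same matrices $B_i$.
\end{rem}

These bounds allow us to encode a combinatorial problem. A \emph{table} is an array $\beta_{ij}\in\{0,\dots,b\}$, with $b\ge1$, $i\le p$ and $j\le J$, whose columns are partitioned into blocks. Its value is
\[
\opt=\min_S\frac1{pb}\sum_{i=1}^p\max_{j\in S}\beta_{ij}\in[0,1].
\]

\begin{lem}\label{encode}
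There is an absolute integer constant $c_0\ge1$ with the following property. Let a table, an integer $L\ge4$ and rationals $\lambda\in[0,1]$, $\kappa>0$ be given. One can construct a noise-free plant with $p+1$ regimes and reversible $Q$ such that:
\begin{enumerate}
\item[\rm(i)] some gain satisfies {\rm({\bf H1})} with $-\kappa\lambda\le\alpha_i\le\kappa(1-\lambda)$ and $\mu(\alpha)\le\kappa(\opt-\lambda+c_0/L)$;
\item[\rm(ii)] for every initial state with $z\ne0$, every initial regime and every admissible control, $\liminf_tt^{-1}\log|X_t|^2\ge\kappa(\opt-\lambda-c_0/L)$ a.s.
\end{enumerate}
The construction takes time polynomial in $p,J,b,L$ and the bit lengths of $\lambda,\kappa$.
\end{lem}

\begin{proof}
Take $r_{ij}=LJ\beta_{ij}+j$ and $R=LJb+J$. The rates in each row are distinct, and $|r_*-R\,\opt|\le J$. With $\Theta=2R+3\ge2LJ$, it follows that
\[
|2r_*/\Theta-\opt|\le(2J+3)/\Theta\le3/L.
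\]
Lemma \ref{upper}, for a minimizing transversal, gives rates in $[0,\Theta]$ with mean at most $2r_*+3$. Lemma \ref{lower} bounds the growth rate of $|X_t|^2$ below by $2r_*-c$. Now replace $(Q,A_i,B_i)$ by
\[
\kappa\big(Q/\Theta,\ A_i/\Theta-\tfrac\lambda2I,\ B_i/\Theta\big).
\]
The new trajectories are $\e^{-\kappa\lambda t/2}X_{\kappa t/\Theta}$, and $\mu$ is unchanged. Both the rates in ({\bf H1}) and the growth rate of $|X_t|^2$ are transformed by $r\mapsto\kappa(r/\Theta-\lambda)$. This proves (i) and (ii). The dimension is at most $2R^4$, and all entries are explicit.
\end{proof}

We also need a theorem of Dinur, Guruswami, Khot and Regev. A vertex cover of a hypergraph is a set of vertices meeting every edge.

\begin{lem}[\cite{DGKR}; Lemmas 4.2 and 4.3 of the arXiv version, with large edge size]\label{cover}
Fix $\delta\in(0,1/2)$. Among hypergraphs with nonnegative rational vertex weights of total $1$, it is NP-hard to distinguish those having a vertex cover of weight at most $\delta$ from those in which every vertex cover has weight at least $1-\delta$.
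\end{lem}

\noindent{\it Proof of Theorem \ref{T2}.}
Fix a rational $\delta$ with $0<\delta\le(1-\vv)/6$. Take a hypergraph from Lemma \ref{cover} with $n_0$ vertices, and form a table with $b=1$ as follows. Its columns are the pairs consisting of an edge and one of its vertices. The columns with the same edge form a block. Give a vertex of weight $\omega$ exactly $\lceil\omega n_0/\delta\rceil$ rows. Set $\beta_{ij}=1$ if row $i$ belongs to the vertex of column $j$, and $\beta_{ij}=0$ otherwise.

The vertices of a transversal form a cover, and every cover contains the vertices of some transversal. The fraction of rows belonging to a set of vertices differs from its weight by at most $\delta$. Hence $\opt\le2\delta$ in the first case of Lemma \ref{cover}, and $\opt\ge1-2\delta$ in the second.

Apply Lemma \ref{encode} with $L=\lceil c_0/\delta\rceil$, $\lambda=1/2$ and $\kappa=2$. The rates lie in $[-1,1]$. In the first case their mean is at most $-1+6\delta\le-\vv$. In the second case the growth rate is at least $1-6\delta\ge\vv$ whenever the initial state has $z\ne0$. All numerators and denominators are bounded by a polynomial in $R$ and $p$, hence in $n+N$.\hfill$\square$

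\smallskip
Call a plant \emph{stabilizable} if, from each initial condition, some admissible control gives $X_t\to0$ a.s. An $\vv$-divergent plant is not stabilizable, so we obtain the following.

\begin{cor}\label{C2}
Fix $\vv\in(0,1)$. If a class of stabilizable plants contains every noise-free plant with margin $\vv$, then membership in that class is NP-hard. In particular, it is NP-hard to decide whether {\rm({\bf H1})} and {\rm({\bf H2})} can be satisfied, whether some gain stabilizes \eqref{plant} almost surely, and whether \eqref{plant} is stabilizable.
\end{cor}

Thus, unless $\mathrm P=\mathrm{NP}$, no valid extension of \cite[Theorem 6.1]{HBY} can be checked in polynomial time. This includes extensions that use nonquadratic or regime-dependent Lyapunov functions, the full generator $Q$, or nonlinear controllers.

\section{Optimality of the Search over Rates}\label{sec5}

For a small number of regimes, a grid of rates is practical. Suppose that the plant has margin $\vv$, with rates $\alpha$. Round $\alpha_1,\dots,\alpha_{N-1}$ up to multiples of $\vv/2$, and then increase $\alpha_N$ until the mean is $-\vv/2$. The system \eqref{LMI} remains feasible. The resulting vector belongs to a list, depending only on $\mu$ and $\vv$, of at most
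\[
(4/\vv+2)^{N-1}\le(6/\vv)^{N-1}
\]
vectors, all with negative mean. Solving \eqref{LMI} for each of them produces a stabilizing gain if the plant has margin $\vv$, and produces none if it is $\vv$-divergent.

Corollary \ref{C1} shows that this order is needed to describe all designs by convex sets. We now show that essentially the same exponent is needed just to tell the two cases apart. The strong exponential time hypothesis (SETH), which originates in \cite{IP}, says that for every $\delta>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $n_0$ variables cannot be decided in time $O(2^{(1-\delta)n_0})$.

\begin{thm}\label{T3}
Assume SETH. Let $\delta\in(0,1)$, $\gamma\ge1$, and let $f$ be any function. No algorithm, given a rational $\vv\in(0,1)$ and a noise-free plant $\mathcal P$ with $N$ regimes and reversible $Q$, distinguishes margin $\vv$ from $\vv$-divergence for all $N$ in time
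\[
f(N)\,\vv^{-(1-\delta)N}\,|\mathcal P|^\gamma ,
\]
where $|\mathcal P|$ is the bit length of the input.
\end{thm}

\begin{proof}
Suppose that such an algorithm exists. We group the variables of a formula, as in the reductions of P\u{a}tra\c{s}cu and Williams \cite{PW}. Fix an integer $g\ge2$, to be chosen in terms of $\delta$ and $\gamma$. Consider a formula with $m_0$ nonempty clauses and $n_0$ variables, padded so that $g^2$ divides $n_0$. Put $M=2^{n_0/g^2}$. Split the variables into $g$ equal groups, and identify the assignments of one group with the vectors $\psi\in\{0,\dots,M-1\}^g$.

Form a table with $b=gM$ and $p=g(g+1)$ rows, $g+1$ for each group. An assignment $\psi$ of a group defines the column with entries
\[
\psi_1,\ \dots,\ \psi_g,\ b-(\psi_1+\dots+\psi_g)
\]
in the rows of that group and zeros elsewhere. For each group, create a block containing the columns of all its assignments. For each clause, create a block containing a new copy of the column of every group assignment that makes a literal of that clause true. Then $J\le(m_0+1)gM^g$.

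Every transversal uses at least one assignment of each group. The sum of the row maxima in a group is $b$ if only one assignment is used. Otherwise it is at least $b+1$, because the columns are distinct integer vectors with the same sum. A transversal using only one assignment per group exists exactly when the formula is satisfiable. Put $\vv=1/(4pb)$. Then
\[
\opt=\frac1{g+1}\ \text{ if the formula is satisfiable},\qquad
\opt\ge\frac1{g+1}+4\vv\ \text{ otherwise}.
\]
Apply Lemma \ref{encode} with $L=c_0/\vv$, $\lambda=\frac1{g+1}+2\vv$ and $\kappa=1$. The plant has margin $\vv$ in the first case and is $\vv$-divergent in the second.

Here $N=g^2+g+1$ is constant and $1/\vv=4pgM$. The size of the plant and the time to construct it are $O(((m_0+n_0)M^{g+1})^{c_1})$, where $c_1$ is absolute and the implied constant depends on $g$. We can therefore decide satisfiability in time
\[
O\Big((m_0+n_0)^{c_1\gamma}\,M^{(1-\delta)(g^2+g+1)+c_1\gamma(g+1)}\Big).
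\]
For large $g$ the exponent of $M$ is at most $(1-\delta/2)g^2$. The time is then $2^{(1-\delta/2)n_0}$ times a polynomial, for every clause width. This contradicts SETH.
\end{proof}

\begin{rem}
The upper bound $(6/\vv)^{N-1}$ counts systems of LMIs, and we make no claim about the bit complexity of a general LMI. The lower bounds do not come from long certificates: the matrices $P$ and $K$ of Lemma \ref{upper} are rational, with polynomial bit length.
\end{rem}

\appendix
\section{Appendix}\label{app}

We prove Lemma \ref{onetest}. Cancellation between the chains is controlled by an elementary estimate, obtained by the classical method of factoring a polynomial. Let $F^*$ denote the polynomial whose coefficients are the absolute values of those of $F$.

\begin{lem}\label{poly}
Let $F$ be a nonzero polynomial. Let $U>0$ be a random variable such that $\log U$ has a density bounded by $1$. Then $\Delta=\log(F^*(U)/|F(U)|)$ satisfies $\Delta\ge0$ and $\|\Delta\|_2\le3\deg F$.
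\end{lem}

\begin{proof}
Write $F(t)=F_0\prod_h(t-t_h)$ with complex roots $t_h$. Then $F^*(U)\le|F_0|\prod_h(U+|t_h|)$ and $|F(U)|\ge|F_0|\prod_h\big|U-|t_h|\big|$. Hence
\[
0\le\Delta\le\sum_{t_h\ne0}\log\coth\Big(\tfrac12\big|\log U-\log|t_h|\big|\Big).
\]
The function $\varphi(s)=\log\coth(s/2)=2\sum_{h\text{ odd}}\e^{-hs}/h$ is decreasing and is its own inverse on $(0,\infty)$. Therefore
\[
\int_\R\varphi(|s|)^2\,\dd s=4\int_0^\infty s\varphi(s)\,\dd s=8\sum_{h\text{ odd}}h^{-3}<9 .
\]
Each term in the bound for $\Delta$ thus has $L^2$ norm at most $3$.
\end{proof}

The lemma applies to both $U=T$ and $U=\e^T$. By homogeneity, assume that $z=1$ initially. Condition on $I=i$, and write $r_j=r_{ij}$ and $g_j=\theta^2\ell_j$. The forms $\ell_j$ are constant during a test, so
\[
a_{j,s}(t)=\theta\ell_j\frac{(r_jt)^s}{s!}+\sum_{h=0}^{s-1}a_{j,s-h}\frac{(r_jt)^h}{h!}.
\]
Consequently
\begin{align}
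z(t)&=1+\sum_{s=1}^k\Big(\sum_jg_jr_j^s+\phi_s\Big)\frac{t^s}{s!},\qquad\text{where }|\phi_s|\le R^s|a|_1,\label{zt}\\
|a(t)|_1&\le\e^{Rt}\big(|a|_1+\theta^{-1}|g|_1\big).\label{at}
\end{align}
In particular $z(\cdot)$ is a nonzero polynomial, so $z(T)\ne0$ a.s. Let $\Delta_1=\log(z^*(T)/|z(T)|)$. Lemma \ref{poly} gives $\|\Delta_1\|_2\le3k$.

\medskip
\noindent{\bf Part (a).} Since $z^*(T)\ge1$, we have $-\Delta_1\le\chi\le RT$. Also $\|RT\|_2=\sqrt2R^2\le k$. This proves (a).

\medskip
\noindent{\bf Part (b).} If $Z(x)\le1$, then $|a|_1\le\e^{1-k}$, so $|y|\ge1/2$. By \eqref{select} there is a transversal $S$ with $|g_j|\ge\theta^2/(2J)$ for all $j\in S$. It depends on $x$ but not on $i$. Put $r=\max_{j\in S}r_j$, and define
\[
F(t)=1-\sum_jg_j+\sum_jg_jt^{r_j},\qquad\Delta_2=\log\frac{F^*(\e^T)}{|F(\e^T)|}.
\]
Then $\|\Delta_2\|_2\le3R$. Because $F(1)=1$ and the $r_j$ are distinct and positive,
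\begin{equation}\label{Fstar}
F^*(\e^t)\ge1,\qquad F^*(\e^t)\ge\sum_j|g_j|\e^{r_jt}\ge\frac{\theta^2}{2J}\e^{rt}\qquad(t\ge0).
\end{equation}
For $b\ge0$ we have $\sum_{s>k}b^s/s!\le\e^{-k}\sum_s(\e b)^s/s!\le\e^{3b-k}$. Comparing \eqref{zt} with the Taylor series of $F(\e^t)$ gives
\[
|z(t)-F(\e^t)|\le\sum_j|g_j|\e^{3r_jt-k}+\e^{1+Rt-k}\le4\e^{2Rt-k}F^*(\e^t).
\]
Consider the event $\mathcal E=\{\Delta_2\le k/4,\ RT\le k/4\}$. On it, the error at time $T$ is at most $4\e^{-k/4}|F(\e^T)|\le\frac12|F(\e^T)|$. So \eqref{Fstar} yields
\[
\chi\ge rT-\Delta_2-\log(4J/\theta^2)\qquad\text{on }\mathcal E .
\]
Outside $\mathcal E$ we still have $\chi\ge-\Delta_1\ge rT-(RT+\Delta_1)$. Moreover,
\[
\PP(\mathcal E^c)\le144R^2/k^2+\e^{-k/(4R^2)}=144R^{-4}+\e^{-R/4}\le cR^{-4}.
\]
By the Cauchy--Schwarz inequality,
\[
\E[\chi\mid I=i]\ge rR-3R-\log(4R^{13})-4k\,\PP(\mathcal E^c)^{1/2}\ge R\Big(\max_{j\in S}r_{ij}-c\Big).
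\]
Averaging over $i$ proves (b).

\medskip
\noindent{\bf Part (c).} Put $\Upsilon=\e^{Z(x)}z^*(T)=\e^{Z(x)+\Delta_1}|z(T)|$. Then $|a|_1\le\Upsilon$. Each term of \eqref{zt} at $t=T$ is at most $z^*(T)$ in absolute value. Since $R\le k$, this gives
\[
\Big|\sum_jg_jr_j^s\Big|\le2R^R\max\{1,T^{-R}\}\,\Upsilon,\qquad1\le s\le R .
\]
To recover $g_j$ from these sums, use the Lagrange polynomial
\[
\prod_{0\le h\le R,\ h\ne r_j}\frac{t-h}{r_j-h}.
\]
It has degree $R$ and no constant term. It equals $1$ at $r_j$ and vanishes at the other rates. The absolute values of its coefficients sum to at most $(R+1)!$. Hence
\[
|g_j|\le2(R+1)!\,R^R\max\{1,T^{-R}\}\,\Upsilon .
\]
Substituting in \eqref{at} and using the definition of $Z$, we obtain
\[
\xi\le k+RT+\Delta_1+R\log^+(1/T)+\log\big(3J\theta^{-1}(R+1)!\,R^R\big).
\]
The density of $T$ is bounded by $1$, so $\|\log^+(1/T)\|_2\le\sqrt2$. The last term is at most $cR\log R\le ck$. Thus $\|\xi\|_2\le ck$, which proves (c).\hfill$\square$

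\end{document}
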